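# A Short Convergence Proof for Stochastic Recursive Momentum Methods in Imbalanced Data Mining

Claude

*Autonomous unpublished manuscript*

***Abstract*—On imbalanced data, classifiers are often trained by maximizing a smooth surrogate of average precision (AP). For this task, Wu, Huang and Huang introduced ROAP and its adaptive version AROAP, with a stated iteration complexity of $O(\epsilon^{-3})$. Their analysis bounds the errors of three estimators separately and then recombines them. We observe that the three estimators together perform a single projected recursive momentum step. One error recursion then proves both of their theorems, under the same assumptions and parameter orders and without imported lemmas. Like the published proof, ours needs the mini-batch of the gradient estimator to be independent of the one used by the inner estimators. The published pseudocode uses one batch for both. We show that the stated bound is false under that literal reading, and we recover the rate for it with a telescoping identity.**

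***Index Terms*—AUPRC, average precision, recursive momentum, stochastic compositional optimization**

## I. Introduction

When positive examples are rare, accuracy says little about a classifier, and the area under the precision-recall curve (AUPRC) is more informative. Its usual estimator, AP, averages a ratio of two ranks over the positive examples. Smoothing the ranks gives a compositional objective with one inner function for each positive example.

Wu, Huang and Huang [1] optimize this objective with three recursive momentum estimators, which track the inner values, their Jacobians and the full gradient. Their main theorem states that $O(\epsilon^{-3})$ iterations with constant batch size give an $\epsilon$-stationary point.

The analysis faces two difficulties. First, the estimators are nested: the target of the third depends on the other two. The proof in [1] therefore splits the gradient error into three terms, treats two with an imported lemma, and derives a longer recursion for the third. Second, that recursion drops a cross term [1, eq. (20)]. This step treats the batch of the third estimator as independent of the updated inner estimators, although the pseudocode uses one batch throughout.

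This paper shows that the estimators need not be analyzed separately, and determines what happens when the batch is reused. The contributions are as follows.

- We prove both theorems of [1] with a single error recursion, under the independent sampling that their published proof uses. Appendices A and B contain the whole argument.
- We show that the bound fails if the batch is reused. For suitably matched momentum parameters, either rescaling the initial gradient estimator or discarding the first half of the iterates restores it. The third estimator then needs no variance estimate. These results are not needed for the main proof.

## II. Related Work

### A. AUPRC Optimization

Qi et al. [2] gave a stochastic method for the AP surrogate with complexity $O(\epsilon^{-5})$. Wang et al. [3] reached $O(\epsilon^{-4})$ and introduced the projected randomized coordinate updates on which ROAP builds. Following [3], [4], we treat adaptive step sizes only through upper and lower bounds on their scaling.

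### B. Stochastic Compositional Optimization

The closest precursor of [1] is the method of Yuan and Hu [5]. It uses the same three kinds of estimators, with separate batches of size $O(1/\epsilon)$, and bounds their errors one at a time. Jiang et al. obtain $O(\epsilon^{-3})$ with constant batches for multi-level problems [6] and coupled problems [7], [8], using different algorithms. They note the dependence caused by sample reuse in [7] and avoid it by delaying the inner estimator. Table I compares the proofs.

TABLE I: Structure of proofs of $O(\epsilon^{-3})$ sample complexity

| Analysis | Algorithm | Stochastic error recursions |
|---|---|---|
| [5] | STORM-Compositional | 3 |
| [1] | ROAP, AROAP | 3 |
| [7] | MSVR-v2 | 2 |
| This paper | ROAP, AROAP | 1 |

### C. Variance-Reduction Methods

The recursive momentum estimator STORM and its error recursion are due to Cutkosky and Orabona [9]. Short single-level analyses appear in [10], [11]. Our descent lemma and the form of our noise term come from this standard argument, and our movement bound (13) is a pathwise version of [1, eqs. (23)–(24)]. What we add is the reduction of the nested method to one such argument, together with the results of Section IV. The identity used there resembles the running sum kept by SAG [12].

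## III. The Methods and Their Analysis

**Notation:** The data are $(x_j,y_j)$ for $1\le j\le n$, and the first $m$ examples are positive. Norms of matrices and tuples are Euclidean, and $\Pi_Z$ is the projection onto $Z$. We write $A\lesssim B$ for $A\le KB$. The constant $K$ may change from line to line. It may depend on the problem, including the data size as in [1], and on fixed algorithm constants, but never on $t$ or $T$. We do not optimize it.

### A. Preliminaries

Let $\ell(w;x_j,x_i)\ge0$ be a surrogate loss, such as the squared hinge $(\max\{s-h_w(x_i)+h_w(x_j),0\})^2$ with score function $h_w$ and margin $s$. The objective is

$$\Phi(w)=\frac1m\sum_{i=1}^m f(g_i(w)),\qquad g_i(w)=\sum_{j=1}^n\ell(w;x_j,x_i)\begin{bmatrix}\mathbf I(y_j=1)\\1\end{bmatrix},\qquad f(u)=-\frac{u_1}{u_2}.\tag{1}$$

A *table* $z=(U,V)$ has $m$ rows $(U_i,V_i)\in\mathbb R^2\times\mathbb R^{2\times d}$. Let $G(w)$ be the table with rows $(g_i(w),\nabla g_i(w))$. Put $H_i(z)=V_i^\top\nabla f(U_i)$. Write $H_{\mathcal B}$ for the average of the $H_i$ over a batch $\mathcal B$, and $H$ for their average over all $m$ rows. By the chain rule,

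$$\nabla\Phi(w)=H(G(w)).\tag{2}$$

Tables are projected onto $Z=(\Omega_1\times\Omega_2)^m$. The sets $\Omega_1,\Omega_2$ are not specified in [1]. We allow any compact convex sets that contain all values of the $g_i$ and the $\nabla g_i$, respectively, with $u_2>0$ on $\Omega_1$.

### B. Recursive Momentum for AP: ROAP

A batch consists of $b\ge1$ positive indices drawn uniformly, with or without replacement. Iteration $t$ draws a batch $\mathcal B_t$. For each drawn index $i$, it estimates $g_i$ and $\nabla g_i$ by replacing the sum over $j$ in (1) with $n$ times a sample average. Starting from the zero table, it adds $m/b$ times these estimates to row $i$. This defines a random map $\widehat G_t$ with $\mathbb E\widehat G_t(w)=G(w)$.

Let $P(U,V)=((1-\beta)U,(1-\alpha)V)$. With $D_t=I$, the ROAP updates are

$$w_{t+1}=w_t-\eta D_tF_t,\tag{3}$$

$$z_{t+1}=\Pi_Z\big[\widehat G_t(w_{t+1})+P\big(z_t-\widehat G_t(w_t)\big)\big],\tag{4}$$

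$$F_{t+1}=H_{\mathcal B'_t}(z_{t+1})+(1-\gamma)\big(F_t-H_{\mathcal B'_t}(z_t)\big).\tag{5}$$

In this section $\mathcal B'_t$ is a fresh, independent batch. Section IV treats $\mathcal B'_t=\mathcal B_t$.

The initial batch $\mathcal B_0$ has $b_0$ independent draws, each with its own inner samples. We set $z_1=\Pi_Z[\widehat G_0(w_1)]$ and $F_1=H_{\mathcal B_0}(z_1)$. The projection ensures that every $H_i(z_1)$ is defined. The output is a uniformly chosen iterate among $w_1,\dots,w_T$.

### C. Adaptive Step Sizes: AROAP

AROAP takes $D_t=\operatorname{diag}(1/(\sqrt{v_t}+\delta))$ with $\delta>0$. Its Adam, AdaGrad, AMSGrad and AdaBound rules form $v_t$ by averaging, taking maxima and clipping. Their inputs are fixed nonnegative initial values and the entrywise squares of $H_{\mathcal B'_k}(z_{k+1})$ for $k<t$. These inputs are bounded because $Z$ is compact. So in both algorithms, $D_t$ is known before iteration $t$ samples, and

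$$c_lI\preceq D_t\preceq c_uI\tag{6}$$

for constants $0<c_l\le c_u$.

### D. Convergence Analysis

*Assumption 1:* For all $i\le m$ and $j\le n$, the loss $\ell(\cdot;x_j,x_i)$ and its gradient are Lipschitz, and $\ell(w;x_i,x_i)\ge C>0$.

*Assumption 2:* For all $i\le m$ and $j\le n$, we have $\ell(w;x_j,x_i)\le M$.

*Remark 1:* Both follow from the assumptions of [1]. In particular, the constant $\sigma$ in its Assumption 2 can serve as $M$.

The parameters $\alpha,\beta,\gamma\in(0,1]$, $b_0$ and $\eta$ satisfy

$$\alpha,\beta,\gamma=\Theta(T^{-2/3}),\qquad b_0=\Theta(T^{1/3}),\qquad \eta=\eta_0T^{-1/3},\tag{7}$$

with arbitrary constants in $\Theta(\cdot)$. We put $\theta=\min\{\alpha,\beta,\gamma\}$.

*Lemma 1:* The maps $G,\widehat G_t$ on $\mathbb R^d$ and $H_i,H_{\mathcal B},H$ on $Z$ are bounded and Lipschitz, uniformly over the samples. Moreover, $-1\le\Phi\le0$ and $\nabla\Phi$ is Lipschitz.

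*Lemma 2:* Let $\Psi$ be bounded with $L$-Lipschitz gradient, and let (3) and (6) hold with square-integrable $F_t$. Suppose that numbers $q_t\ge0$ satisfy

$$\mathbb E\|F_t-\nabla\Psi(w_t)\|^2\le Kq_t,\qquad q_{t+1}\le\Big(1-\frac\theta2\Big)q_t+K\big(\eta^2\mathbb E\|F_t\|^2+\theta^2\big).\tag{8}$$

If $\eta^2/\theta$ is small enough in terms of $K,L,c_l,c_u$, then for every $1\le r\le T$,

$$\sum_{t=r}^T\big(\mathbb E\|\nabla\Psi(w_t)\|^2+q_t\big)\lesssim\frac1\eta+\theta T+\frac{q_r}\theta.\tag{9}$$

***Theorem 1:*** Let Assumptions 1 and 2 and (7) hold, with $\eta_0>0$ a sufficiently small constant. For any batch size $b\ge1$, ROAP satisfies

$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla\Phi(w_t)\|^2\Big]=O(T^{-2/3}).\tag{10}$$

Hence $T=O(\epsilon^{-3})$ iterations make the left side at most $\epsilon^2$.

***Theorem 2:*** The same statement holds for AROAP with any of its four step-size rules.

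The smallness of $\eta_0$ corresponds to the step-size conditions that close both proofs in [1].

## IV. Reusing the Mini-Batch

Now let $\mathcal B'_t=\mathcal B_t$, as in the pseudocode of [1]. We take $\mathcal B_t$ to be a uniform $b$-element subset, as the row formulas [1, eqs. (7)–(8)] presuppose. For $b=1$ this is the same as i.i.d. sampling. For $b=m$ the batch is deterministic, so Theorems 1 and 2 apply unchanged.

Define

$$c_0=m/b,\qquad R_t=F_t-c_0H(z_t),\qquad \Delta_{t,i}=H_i(z_{t+1})-(1-\gamma)H_i(z_t).$$

By (5), $F_{t+1}-(1-\gamma)F_t=\frac1b\sum_{i\in\mathcal B_t}\Delta_{t,i}$. The sequence $c_0H(z_t)$ satisfies the same equation with the sum over all rows. Subtracting gives

$$R_{t+1}=(1-\gamma)R_t-\frac1b\sum_{i\notin\mathcal B_t}\Delta_{t,i}.\tag{11}$$

Unsampled rows barely move, so $R_t$ changes slowly. But $R_1$ is close to $(1-c_0)\nabla\Phi(w_1)$, which need not be small. This breaks (10).

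*Proposition 1:* Let Assumptions 1 and 2 hold with $d=1$ and $\Phi'(w_1)\ne0$, and fix $b<m$. For every choice of the constants in (7), ROAP with a reused batch satisfies

$$\frac1T\sum_{t=1}^T\mathbb E|\Phi'(w_t)|^2=\Omega(T^{-1/3}).$$

For an example, take the squared hinge with $s=1$ and $h_w(x)=1/(1+e^{-wx})$. Place two positive examples at $x=0$ and one negative example at $x=1$, and let $b=1$. Then $\Phi(w)=-2/\big(2+(\frac12+h_w(1))^2\big)$, whose derivative is positive everywhere.

The rate can be recovered without changing the updates, because the scale invariance of $f$ lets us cancel the sum in (11) whenever the projections are inactive.

***Theorem 3:*** Keep the assumptions and parameter conditions of Theorem 1, but reuse the batch. Let $\Omega_1=[0,nM]\times[C/2,nM]$, let $\Omega_2$ be an admissible ball centered at $0$, and choose $\beta\le1/4$ and $1-\alpha=(1-\beta)(1-\gamma)$. Then the following hold for both ROAP and AROAP.

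1. If $F_1$ is multiplied by $c_0$, then (10) holds.
2. If $F_1$ is unchanged, then (10) holds with the average taken over $\lceil T/2\rceil\le t\le T$.

## V. Conclusion

The three estimators of ROAP form one recursive momentum estimator, so the single-level argument gives the $O(\epsilon^{-3})$ complexity of both ROAP and AROAP. If one batch serves all three estimators, the stated bound can fail. With matched momentum parameters, a change to the initialization or to the output rule recovers the rate.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The losses and their gradients are bounded and Lipschitz. Each entry of $G$ or $\widehat G_t$ is a nonnegative combination of their entries, with total weight at most $mn$. Each $H_i$ is smooth on a neighborhood of the compact convex set $Z$, so it is bounded and Lipschitz on $Z$. The last claims follow from $0\le[g_i]_1\le[g_i]_2$ and (2). ∎

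*Lemma 2.* Since $\eta^2\le\eta^2/\theta$, we may assume $Lc_u^2\eta\le c_l/2$. Smoothness, (6) and the identity $-2x^\top Dy=(x-y)^\top D(x-y)-x^\top Dx-y^\top Dy$ give

$$\Psi(w_{t+1})-\Psi(w_t)\le\frac{\eta c_u}2\|F_t-\nabla\Psi(w_t)\|^2-\frac{\eta c_l}4\big(\|\nabla\Psi(w_t)\|^2+\|F_t\|^2\big).$$

Put $S=\sum_{t=r}^T\mathbb E\big(\|\nabla\Psi(w_t)\|^2+\|F_t\|^2\big)$ and $A=\sum_{t=r}^Tq_t$. Summing this inequality and (8) over $t$ yields

$$S\lesssim\frac1\eta+A,\qquad A\lesssim\frac{q_r}\theta+\theta T+\frac{\eta^2}\theta S.$$

Substitute the first bound into the second. For small $\eta^2/\theta$, the resulting multiple of $A$ is absorbed on the left. This bounds $A$, and then $S$, by a constant times the right side of (9). ∎

### B. Proof of Theorems 1 and 2

We verify (8) for $\Psi=\Phi$, with $K$ independent of $\eta_0$. The idea is to count the table both as part of the estimator and as part of the query point. Define

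$$X_t=(z_t,F_t),\qquad s_t=(w_t,z_t),$$

$$\psi(w,z)=\big(G(w),H(z)\big),\qquad \psi_t(w,z)=\big(\widehat G_t(w),H_{\mathcal B'_t}(z)\big).$$

With $Q=\operatorname{diag}(P,(1-\gamma)I)$, updates (4) and (5) are the single step

$$X_{t+1}=\Pi_{Z\times\mathbb R^d}\big[\psi_t(s_{t+1})+Q\big(X_t-\psi_t(s_t)\big)\big].\tag{12}$$

In operator norm, $\|Q\|\le1-\theta$ and $\|I-Q\|\lesssim\theta$. Let $e_t=X_t-\psi(s_t)$ and $q_t=\mathbb E\|e_t\|^2$. By (2) and Lemma 1,

$$\|F_t-\nabla\Phi(w_t)\|\le\|F_t-H(z_t)\|+\|H(z_t)-H(G(w_t))\|\lesssim\|e_t\|,$$

which gives the first part of (8).

*Movement.* The point projected in (4) differs from $z_t\in Z$ by $\widehat G_t(w_{t+1})-\widehat G_t(w_t)-(I-P)(z_t-\widehat G_t(w_t))$. Projections are nonexpansive, so Lemma 1, (3) and (6) give

$$\|s_{t+1}-s_t\|\lesssim\eta\|F_t\|+\theta.\tag{13}$$

*Error recursion.* Put $N_t=\psi_t-\psi$ and $\xi_t=N_t(s_{t+1})-QN_t(s_t)$. Since $\psi(s_{t+1})\in Z\times\mathbb R^d$, subtracting it in (12) gives

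$$\|e_{t+1}\|\le\|Qe_t+\xi_t\|.$$

The map $N_t$ is bounded and Lipschitz, so (13) implies $\|\xi_t\|\lesssim\eta\|F_t\|+\theta$.

Let $\mathbb E_t$ condition on all samples before iteration $t$. The table component of $\xi_t$ evaluates $\widehat G_t-G$ at $w_t$ and $w_{t+1}$, which are fixed before $\widehat G_t$ is drawn. The other component evaluates $H_{\mathcal B'_t}-H$ at $z_t$ and $z_{t+1}$, which are fixed before $\mathcal B'_t$ is drawn. Hence $\mathbb E_t\xi_t=0$, and

$$\mathbb E_t\|e_{t+1}\|^2\le(1-\theta)\|e_t\|^2+K\big(\eta^2\|F_t\|^2+\theta^2\big).\tag{14}$$

This gives the second part of (8).

*Initialization.* The table $\widehat G_0(w_1)$ averages $b_0$ independent, bounded, unbiased terms, so $\mathbb E\|z_1-G(w_1)\|^2\lesssim1/b_0$. Let $p_i$ be the fraction of $\mathcal B_0$ equal to $i$. Then $F_1-H(z_1)=\sum_i(p_i-1/m)H_i(z_1)$, where the $H_i$ are bounded and $\mathbb E(p_i-1/m)^2\le1/b_0$. Thus $q_1\lesssim1/b_0$.

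Since $\eta^2/\theta\lesssim\eta_0^2$, Lemma 2 applies for small $\eta_0$ and gives

$$\sum_{t=1}^T\mathbb E\|\nabla\Phi(w_t)\|^2\lesssim\frac1\eta+\theta T+\frac1{b_0\theta}=O(T^{1/3}).$$

Dividing by $T$ proves both theorems. ∎

### C. Proof of Theorem 3

We first record two facts that hold with a reused batch for all admissible projection sets and all parameters (7). Let $a_t=\|z_t-G(w_t)\|^2$. The derivation of (14), restricted to the table component, does not involve $\mathcal B'_t$. Therefore

$$\mathbb E_ta_{t+1}\le(1-\theta)a_t+K\big(\eta^2\|F_t\|^2+\theta^2\big).\tag{15}$$

An unsampled row becomes the projection of $((1-\beta)U_{t,i},(1-\alpha)V_{t,i})$. It moves by $O(\theta)$, so

$$\|\Delta_{t,i}\|\lesssim\theta\qquad(i\notin\mathcal B_t).\tag{16}$$

Now assume the hypotheses of Theorem 3, and let $i\notin\mathcal B_t$. If $(1-\beta)[U_{t,i}]_2\ge C/2$, the projection leaves this row unchanged. Since $\nabla f(\lambda u)=\nabla f(u)/\lambda$,

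$$H_i(z_{t+1})=\frac{1-\alpha}{1-\beta}H_i(z_t)=(1-\gamma)H_i(z_t),$$

so $\Delta_{t,i}=0$. Otherwise $[U_{t,i}]_2<2C/3$, while $[g_i(w_t)]_2\ge C$, so $\sqrt{a_t}\ge C/3$. In both cases, using (16) in the second, $\|\Delta_{t,i}\|\lesssim\gamma\sqrt{a_t}$.

By (11) and convexity of the squared norm, there is a constant $K_1>0$ such that

$$\|R_{t+1}\|^2\le(1-\theta)\|R_t\|^2+K_1\theta a_t.$$

Also $F_t-c_0\nabla\Phi(w_t)=R_t+c_0\big(H(z_t)-H(G(w_t))\big)$. Together with (15), these facts give (8) for

$$\Psi=c_0\Phi,\qquad q_t=\mathbb E\big[a_t+\|R_t\|^2/(2K_1)\big].$$

In case 1, the initialization estimates of Appendix B give $q_1\lesssim1/b_0$. Lemma 2 with $r=1$ then proves (10).

In case 2, we have $q_1\lesssim1$, so Lemma 2 gives $\sum_{t=1}^Tq_t=O(T^{2/3})$. Hence $q_r=O(T^{-1/3})$ for some deterministic $r\le\lceil T/2\rceil$. Applying Lemma 2 from this $r$ gives $\sum_{t=r}^T\mathbb E\|\nabla\Phi(w_t)\|^2=O(T^{1/3})$, as required. ∎

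### D. Proof of Proposition 1

By reflection, assume $p=\Phi'(w_1)>0$, and put $\mu=(1-1/c_0)p\in(0,p)$. We show that the iterates stay where $\Phi'\ge\mu/2$ for $\tau=\lfloor\rho T^{2/3}\rfloor$ steps, with probability at least $1/2$. The constant $\rho\in(0,1]$ is chosen below, and implicit constants do not depend on it.

By (11) and (16), $|R_{t+1}|\le(1-\gamma)|R_t|+K\gamma$. So $R_t$ and $F_t$ are uniformly bounded, and $|R_{t+1}-R_t|\lesssim\theta$. In particular, $|R_t-R_1|\lesssim\rho$ for $t\le\tau$.

By (15), $Y_t=a_t+K(\tau-t)T^{-2/3}$ is a nonnegative supermartingale on $1\le t\le\tau$ for a suitable $K$. Ville's maximal inequality, $\Pr(\max_tY_t\ge x)\le\mathbb EY_1/x$, gives

$$\Pr\Big(\max_{t\le\tau}a_t\ge x\Big)\lesssim\frac{1/b_0+\rho}x\qquad(x>0).$$

We also have $|H(z_t)-\Phi'(w_t)|\lesssim\sqrt{a_t}$ and $\mathbb E|F_1-H(z_1)|^2\lesssim1/b_0$. These bounds control each term on the right of the identity

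$$\begin{aligned}F_t-c_0(\Phi'(w_t)-\mu)={}&c_0[H(z_t)-\Phi'(w_t)]+[R_t-R_1]\\&+[F_1-H(z_1)]-(c_0-1)[H(z_1)-p].\end{aligned}$$

We can therefore fix $\rho$ so small that, for all large $T$, with probability at least $1/2$,

$$|F_t-c_0(\Phi'(w_t)-\mu)|<\min\Big\{\frac\mu4,\frac{p-\mu}2\Big\}\qquad\text{for all }t\le\tau.\tag{17}$$

Since $\Phi$ is bounded, there is a largest $w_-<w_1$ with $\Phi'(w_-)=\mu/2$. Then $\Phi'\ge\mu/2$ on $J=[w_-,w_1]$. Choose $0<h<(w_1-w_-)/2$ so that $\Phi'\le3\mu/4$ on $[w_-,w_-+h]$ and $\Phi'\ge(p+\mu)/2$ on $[w_1-h,w_1]$.

On the event (17), an iterate in the first of these intervals moves right, and an iterate in the second moves left. For large $T$, every step has length $\eta|F_t|\le h$. By induction, $w_t\in J$ for all $t\le\tau$. Therefore

$$\frac1T\sum_{t=1}^T\mathbb E|\Phi'(w_t)|^2\ge\frac{\tau\mu^2}{8T}=\Omega(T^{-1/3}).\qquad∎$$
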